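\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Equal volumes and shapes in mixed-integer convex representability:\\ a threshold at dimension four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zadik, Lubin and Vielma showed that if the convex sets obtained by fixing the integer variables of a mixed-integer convex formulation have equal volume, then they are translates of finitely many sets. We move the volume hypothesis from the formulation to the represented set. Consider a mixed-integer convex representable (MICP-R) union of pairwise disjoint convex bodies in $\R^n$ of equal volume and bounded diameter, which the formulation may cut up in any way. First, we prove that for $n\le 3$ the bodies are translates of finitely many of them. Second, we show that this fails for every $n\ge 4$, even for rational formulations. Third, we prove that it holds in every dimension if the bodies have finitely many affine types, or are polytopes of finitely many combinatorial types. The diameter bound is automatic when the formulation cuts each body into a bounded number of sets.
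\end{abstract}

\noindent\textbf{Keywords} Mixed-integer convex representability, convex bodies, Brunn--Minkowski theory\\
\textbf{Mathematics Subject Classification} 90C11, 90C25, 52A20

\section{Introduction}

We work with the notion of representability developed in \cite{MOR,ZLV}.

\begin{definition}
A closed convex set $M\subseteq\R^{n+p+d}$ is an \textbf{MICP formulation} of the set $S=\bigcup_{z\in\Z^d}A_z$, where
\[A_z=\{x\in\R^n:(x,y,z)\in M\text{ for some }y\in\R^p\}.\]
Such a set $S$ is \textbf{MICP-R}. The $A_z$ are the \textbf{$z$-projected sets} of $M$, and $\proj_z(M)$ is its \textbf{index set}. The formulation is \textbf{rational} if each unbounded rational affine image of the index set has a nonzero integer recession direction.
\end{definition}

A \emph{body} is a compact convex set with nonempty interior. Two bodies have the same \emph{shape} if they are translates of each other. Limits of bodies are taken in the Hausdorff metric $d_H$.

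Sets with rational mixed-integer linear formulations are unions of translates of finitely many polytopes \cite{JL}. Zadik, Lubin and Vielma showed that convex formulations are richer: they can describe a disjoint union of polygons with ever more sides \cite[Corollary 3.1]{ZLV}. The same authors proved that this requires varying volumes. If the nonempty sets $A_z$, $z\in\Z^d$, have the same finite positive volume, then their closures have finitely many shapes \cite[Theorem 3.1]{ZLV} (see also \cite[Theorem 8]{Reg}). The proof applies the equality case of the Brunn--Minkowski inequality to $\frac12A_z+\frac12A_w\subseteq A_{(z+w)/2}$.

The abstract of the first version of \cite{ZLV} presents this result as an obstruction to the representability of a union of convex sets of equal volume. The theorem, however, only excludes formulations whose $z$-projected sets have equal volume. A formulation is free to cut each body into parts of different volumes, even infinitely many, and then the average of two bodies need not lie in $S$. Our first question is therefore: \emph{if a union of pairwise disjoint bodies of equal volume is MICP-R, must the bodies have finitely many shapes?} (Some condition like disjointness is needed, since $\R^2$ is a countable union of rectangles of area one with distinct shapes.) For bodies of bounded diameter we answer this completely. The answer is yes for $n\le3$ (Theorem~\ref{thm:main}) and no for every $n\ge4$, even for rational formulations (Theorem~\ref{thm:counter}).

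Two coarser notions of shape, affine and combinatorial equivalence, are also studied in \cite{ZLV}. Our second question is: \emph{for such a union, do finitely many affine or combinatorial types force finitely many shapes?} For bodies of bounded diameter the answer is yes in every dimension (Theorem~\ref{thm:main}). For example, a disjoint union of congruent bodies is MICP-R only if they are translates of finitely many of them.

We prove the positive results in a setting that covers both disjoint unions and the situation of \cite[Theorem 3.1]{ZLV}.

\begin{definition}\label{def:gen}
Given a formulation and $0\le m\le d$, let $\pi(z)=(z_1,\dots,z_m)$. The \textbf{layers} are the sets $S_j=\bigcup\{A_z:z\in\Z^d,\ \pi(z)=j\}$, $j\in\Z^m$. If each layer is a (possibly empty) union of pairwise disjoint bodies, we call the family $\K$ of all these bodies \textbf{MICP-generated}.
\end{definition}

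For $m=0$ this is any pairwise disjoint family with MICP-R union. For $m=d$ it is the family of nonempty $A_z$, $z\in\Z^d$. Our positive results never use that $M$ is closed, so in the latter case the $A_z$ may first be replaced by their closures.

If every member of an equal-volume family $\K$ is a union of at most $k$ sets $A_z$, the diameters are automatically bounded. Thus \cite[Theorem 3.1]{ZLV}, which is the case $k=1$, extends to all $k$ exactly when $n\le3$. With no bound on $k$ or on the diameters, we prove for $n\le3$ that only finitely many shapes occur below each given diameter. We do not decide whether the diameters can be unbounded.

The closest later work is that of Xu, Wei and Yu \cite{XWY}, who proved that compact MICP-R sets are finite unions of convex sets. Their result treats one bounded region at a time, whereas we must compare infinitely many regions, but we build on their use of the flatness theorem. The comparison leads to the following objects.

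\begin{definition}
A set-valued map is \textbf{concave} if its graph is convex. A family of bodies $(K_\theta)_{\theta\in J}$ on an interval $J$ is \textbf{piecewise concave} if $K_\theta=P_1(\theta)\cup\dots\cup P_k(\theta)$ for concave maps $P_1,\dots,P_k$ on $J$ whose values are bodies.
\end{definition}

\section{From infinitely many shapes to a continuum of shapes}

In this section, which is valid in every dimension, we eliminate the integer variables. Fix an MICP-generated family $\K$, and let $S_j^\circ$ be the union of the interiors of the bodies in layer $j$. By Sierpi\'nski's theorem, a segment cannot be partitioned into countably many (at least two) nonempty closed sets. Hence every convex subset of a layer lies in a single body, and so does its closure.

An \emph{integer form} is a linear form with integer coefficients. The flatness theorem says that if a full-dimensional convex set contains no integer point, then some nonzero integer form is bounded on it (see \cite[Lemma 2.2]{XWY}, or Lov\'asz's theorem \cite[Theorem 2]{BCCZ}). Call a convex set $C\subseteq\R^e$ \emph{wide} if its affine hull is an integer translate of a rational subspace and every integer form bounded on $C$ is constant on $C$. If no nonzero integer form is bounded on a nonempty set $Y\subseteq\Z^e$, then every convex set containing $Y$ is full-dimensional and wide. The next lemma is the argument of \cite[Lemma 2.4]{XWY}.

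\begin{lemma}\label{lem:flat}
Let $H\subseteq\R^a\times\R^e$ be convex, with wide projection $C$ to $\R^e$. For all $h\in H$ and $\eps\in(0,1]$, the set $(1-\eps)h+\eps H$ meets $\R^a\times\Z^e$.
\end{lemma}
\begin{proof}
Identify the affine hull of $C$ with $\R^k$ so that its integer points become $\Z^k$. Integer forms on this lattice extend to $\Z^e$, so no nonzero one is bounded on $C$. The projection of $(1-\eps)h+\eps H$ is a homothetic copy of $C$ in $\R^k$, and the flatness theorem applies to it.
\end{proof}

We first modify the formulation so that the parts of each body overlap.

\begin{lemma}\label{lem:open}
There is a convex set $N\subseteq\R^n\times\R^{d'}$, $d'\ge m$, whose fibres $N(z)=\{x:(x,z)\in N\}$ are all open and satisfy $S_j^\circ=\bigcup\{N(z):z\in\Z^{d'},\ \pi(z)=j\}$ for all $j\in\Z^m$.
\end{lemma}
\begin{proof}
For a body $K$ in layer $j$, consider the $z\in\Z^d$ with $\pi(z)=j$, $A_z\subseteq K$ and $\Int A_z\ne\emptyset$. The corresponding $A_z$ cover $K$ up to a null set. Partition these $z$ into finitely many sets $Y$ on each of which every integer form is constant or unbounded. This is done by repeatedly splitting along the levels of a bounded nonconstant form, which lowers the affine dimension. Put $C_Y=\cl\conv\bigcup_{z\in Y}A_z$. The union of these finitely many sets is closed and dense in $K$, so it equals $K$. Choose $z_Y\in Y$, and let $N'$ be the convex hull of all the sets $C_Y\times\{z_Y\}$, over all bodies in all layers.

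We claim that $N'(z)\subseteq S_{\pi(z)}$ for $z\in\Z^d$. Any point of $N'(z)$ lies in a set $C=\sum_i\lambda_iC_{Y_i}$, where $z=\sum_i\lambda_iz_{Y_i}$ is a convex combination with positive weights. Let
\[H=\sum_i\lambda_i\conv\bigcup_{w\in Y_i}(\Int A_w\times\{w\})\subseteq\proj_{x,z}(M).\]
Its fibres are open and its $x$-projection is $\Int C$. Its $z$-projection $\sum_i\lambda_i\conv Y_i$ contains $z$ and is wide, and $\pi$ is constant on it. Given $x\in\Int C$, choose $w$ and a ball $D$ centred at $x$ with $D\times\{w\}\subseteq H$. Lemma~\ref{lem:flat} gives $(x',w')\in H$ such that $(1-\eps)w+\eps w'$ is integer. The $z$-projected set at that point contains $(1-\eps)D+\eps x'$, which contains $x$ for small $\eps$ because $C$ is bounded. So $\Int C$, and therefore $C$, lies in $S_{\pi(z)}$.

Now let $N''$ be the convex set of all $(x,z^1,\dots,z^{2n})$ such that
\[\pi(z^1)=\dots=\pi(z^{2n}),\qquad\bigcap_iN'(z^i)\ne\emptyset,\qquad x\in\frac1{2n}\sum_iN'(z^i).\]
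For integer $z^i$ satisfying the first two conditions, the sets $N'(z^i)$ lie in one body of layer $\pi(z^1)$, and so does their average. Conversely, let $x\in\Int K$. For each of the $2n$ signed coordinate vectors $v$, one of the finitely many closed convex sets $C_Y$ covering $K$ contains a segment $[x,x+sv]$ with $s>0$. The average of these $2n$ sets contains $x$ in its interior. We obtain $N$ by replacing each fibre of $N''$ by its interior, which preserves convexity.
\end{proof}

\begin{proposition}\label{prop:reduce}
Suppose that all members of $\K$ have volume $V$, and that for some $\rho$ those of diameter less than $\rho$ have infinitely many shapes. Then there is a piecewise concave family $(K_\theta)$ on an open interval, with more than one shape, such that each $K_\theta$ has volume $V$ and is a limit of translates of members of $\K$.
\end{proposition}
\begin{proof}
Let $B$ be the open ball of radius $\rho$ about $0$. Call a body \emph{small} if its diameter is less than $\rho$.

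\emph{Step 1: parametrizing the layers near a point.} A \emph{frame} consists of
\begin{itemize}
\item a convex set $F\subseteq\R^a\times\R^b$, with mixed-integer points $F_\Z=F\cap(\R^a\times\Z^b)$;
\item for each $q\in F_\Z$, a translate $\Sigma(q)\ni0$ of one of the sets $S_j^\circ$;
\item finitely many \emph{pieces} $G_l$, each a concave map from $F\times\R^{e_l}$ to open, possibly empty, subsets of $B$,
\end{itemize}
such that for all $q\in F_\Z$
\begin{equation}\label{eq:frame}
\Sigma(q)\cap B=\bigcup_lQ_l(q),\qquad\text{where}\quad Q_l(q)=\bigcup_{w\in\Z^{e_l}}G_l(q,w).
\end{equation}
For $q\in F$ put $R_l(q)=\bigcup_{w\in\R^{e_l}}G_l(q,w)$. This is a concave map with open values. The piece $l$ is \emph{active} if $G_l(q,0)\ne\emptyset$ for all $q\in F$. The pieces $l,l'$ are \emph{linked} if $R_l(q)\cap R_{l'}(q)\ne\emptyset$ for all $q\in F$. For $q\in F_\Z$ let $K(q)$ be the closure of the component of $\Sigma(q)$ containing $0$; it is a translate of a member of $\K$. A subset of $F_\Z$ is \emph{rich} if its small bodies $K(q)$ have infinitely many shapes.

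We start with $F=N$ from Lemma~\ref{lem:open}. For $q=(t,z)$ we take $\Sigma(q)=S^\circ_{\pi(z)}-t$ and two pieces. The first is $G_0(q)=(N(z)-t)\cap B$, with $e_0=0$; it always contains $0$. The second is $G_1(q,w)=(N(w)-t)\cap B$ if $\pi(w)=\pi(z)$, and $G_1(q,w)=\emptyset$ otherwise. Here $F_\Z$ is rich. We apply the following operations as long as possible. Each preserves \eqref{eq:frame} and the richness of $F_\Z$.
\begin{enumerate}
\item[(a)] If $l$ is not active and $\{q\in F_\Z:Q_l(q)\ne\emptyset\}$ is rich, replace $F$ by $\{(q,w_0):G_l(q,w_0)\ne\emptyset\}$, with $w_0$ as new integer coordinates. Replace $G_l$ by $(q,w_0,w)\mapsto G_l(q,w_0+w)$, and let all other data ignore $w_0$. Now $l$ is active.
\item[(b)] If $l,l'$ are not linked and $\{q\in F_\Z:R_l(q)\cap R_{l'}(q)\ne\emptyset\}$ is rich, restrict $F$ to the convex set where this intersection is nonempty. Now $l,l'$ are linked.
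\item[(c)] Let $W_l=\{w\in\Z^{e_l}:G_l(q,w)\ne\emptyset\text{ for some }q\in F_\Z\}$. If a nonzero integer form is bounded on $W_l$, then $W_l$ lies in finitely many lattice hyperplanes. Replace $G_l$ by its restrictions to them, identifying the integer points of each with $\Z^{e_l-1}$.
\item[(d)] If a nonzero integer form in the last $b$ coordinates is bounded on $F_\Z$, restrict $F$ to a rich level set and identify its integer coordinates with $\Z^{b-1}$.
\end{enumerate}
Pieces are created only by (c), which replaces a piece by finitely many with smaller $e_l$. So only finitely many pieces ever appear. Being active or linked persists for as long as the pieces exist, so (a), (b) and (c) are applied finitely often. After that, each use of (d) lowers $b$. The process therefore stops, and we work with the final frame.

The sets in (a) and (b) are now not rich. Call the finitely many small shapes that occur in them \emph{exceptional}. Let $L$ be the set of active pieces joined to piece $0$ by a chain of links between active pieces. If $K(q)$ is small and not exceptional, then $K(q)\subseteq B$, only active pieces contribute to \eqref{eq:frame}, and two of the open sets $Q_l(q)$ meet only if they are linked. As $\Int K(q)$ is connected, in this case
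\begin{equation}\label{eq:cover}
\Int K(q)\subseteq\bigcup_{l\in L}Q_l(q).
\end{equation}

\emph{Step 2: relaxing integrality.} For $q\in F$ and $l\in L$ define
\[F_\eps(q)=(1-\eps)q+\eps F,\qquad P_l(q)=\bigcap_{0<\eps\le1}\cl R_l(F_\eps(q)).\]
The sets $R_l(F_\eps(q))$ are open, convex and decreasing as $\eps\downarrow0$. So $P_l(q)$ is a body containing $R_l(q)$, and each of its neighbourhoods contains $R_l(F_\eps(q))$ for small $\eps$. The map $P_l$ is concave because $F_\eps$ and $R_l$ are. We claim:
\begin{quote}
$(*)$ Given $q\in F$, $\eps\in(0,\frac12)$ and compact sets $C_l\subseteq\Int P_l(q)$, there is $q''\in F_\Z\cap F_{2\eps}(q)$ with $C_l\subseteq Q_l(q'')$ for all $l\in L$.
\end{quote}
Choose points $x_i\in\Int P_{l_i}(q)$, $1\le i\le k$, with $C_l\subseteq\Int\conv\{x_i:l_i=l\}$ for all $l\in L$. For small $\delta>0$ we have $x_i\in R_{l_i}((1-\delta)q+\delta r_i)$ for some $r_i\in F$. Let
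\[q'=\frac{(1-\delta)q+\delta\sum_ir_i}{1+(k-1)\delta}\in F_{k\delta}(q).\]
For each $i$, this is a convex combination of $(1-\delta)q+\delta r_i$, with weight at least $1-k\delta$, and a point of $F$. Since $l_i$ is active, $R_{l_i}(q')$ contains a point within $2\rho k\delta$ of $x_i$. For small $\delta$ we thus have $q'\in F_\eps(q)$ and $C_l\subseteq R_l(q')$ for all $l\in L$.

By compactness there are open balls $D_1,\dots,D_s$, pieces $m_i\in L$ and real vectors $w_i$ such that the $D_i$ with $m_i=l$ cover $C_l$, and the concentric ball $D_i^*$ of twice the radius lies in $G_{m_i}(q',w_i)$. Consider the convex set
\[H=\{(r,v_1,\dots,v_s):r\in F,\ G_{m_i}(r,v_i)\ne\emptyset\text{ for all }i\}.\]
It contains $(r,0,\dots,0)$ for every $r\in F_\Z$. For every $i$ and $w\in W_{m_i}$ it also contains a point $(r,0,\dots,w,\dots,0)$ with $r\in F_\Z$. Since neither (d) nor (c) applies, the projection of $H$ to the last $b$ coordinates of $r$ and the $v_i$ is wide. By Lemma~\ref{lem:flat}, for each $\eta\in(0,\eps)$ there is a mixed-integer point
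\[(q'',w_1'',\dots,w_s'')\in(1-\eta)(q',w_1,\dots,w_s)+\eta H.\]
Then $q''\in F_{2\eps}(q)$, and $G_{m_i}(q'',w''_i)\supseteq(1-\eta)D_i^*+\eta y_i$ for some $y_i\in B$. For small $\eta$ this set contains $D_i$, which proves $(*)$.

\emph{Step 3: moving along a segment.} Choose $q_0,q_1\in F_\Z$ such that $K(q_0)$ and $K(q_1)$ are small, not exceptional, and of different shapes. For $\theta\in[0,1]$ put
\[q_\theta=(1-\theta)q_0+\theta q_1,\qquad U_\theta=\bigcup_{l\in L}P_l(q_\theta).\]
By concavity and boundedness, $P_l(q_\theta)$ is continuous on $(0,1)$ and lower semicontinuous at the endpoints. It is upper semicontinuous at $0$ because $F_\theta(q_\theta)\subseteq F_{2\theta}(q_0)$ for $\theta\le\frac12$, and likewise at $1$. So $U_\theta$ is continuous on $[0,1]$.

Fix $\theta$. Apply $(*)$ at $q_\theta$, with $\eps\to0$ and compact sets exhausting the $\Int P_l(q_\theta)$, to get points $q^i\in F_\Z$. The open set $\bigcup_{l\in L}\Int P_l(q_\theta)$ contains $0$ and is connected, by the links. Each of its compact connected subsets containing $0$ eventually lies in $\Sigma(q^i)$, hence in $K(q^i)$. The bodies $K(q^i)$ have volume $V$ and eventually contain a fixed ball, so they are uniformly bounded. A subsequence converges to a body $K_\theta\supseteq U_\theta$ of volume $V$. If $K_\theta$ is small and not exceptional, then so are the $K(q^i)$ far along this subsequence. In that case \eqref{eq:cover} and $q^i\in F_{2\eps}(q_\theta)$ give $K_\theta=U_\theta$.

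For $\theta\in\{0,1\}$, \eqref{eq:cover} gives $K(q_\theta)\subseteq U_\theta\subseteq K_\theta$, and these sets are equal by comparing volumes. Let $\theta_0$ be maximal such that $U_\theta$ is a translate of $K(q_0)$ for all $\theta\le\theta_0$. Then $\theta_0<1$. As $\theta\to\theta_0$, the bodies $K_\theta\supseteq\conv U_\theta$ stay bounded, and each of their limit points contains $U_{\theta_0}$ and has volume $V$. Hence $K_\theta\to U_{\theta_0}$. So on some interval $(\theta_0,\theta_1)$ the body $K_\theta$ is small and not exceptional, and therefore equals $U_\theta$. This is the required family. If it had only one shape, then by continuity that shape would be the one of $K(q_0)$, contradicting the choice of $\theta_0$.
\end{proof}

\section{Shapes of equal volume}

A concave family of bodies of constant volume has a single shape, by the equality case of the Brunn--Minkowski inequality. In a piecewise concave family the boundary can also accelerate outwards, at the moments when one piece overtakes another. We show that for $n\ge4$ this can happen at every moment and make up for the loss of volume caused by a change of shape. We then show that for $n\le3$ these moments form a null set, and that this forces the shape to be constant.

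\subsection{From dimension four on, equal volume allows infinitely many shapes}

The construction uses a very flat map from a Cantor set of positive volume onto an interval. Such maps are familiar from counterexamples to Sard-type statements \cite{Whitney,ABC}.

\begin{proposition}\label{prop:family}
There is a piecewise concave family of bodies $K_\theta\subseteq[0,1]^3\times[-1,5]$, $\theta\in[0,1]$, of volume $3$ and pairwise different shapes. It has four pieces, whose graphs are compact and contain $[0,1]\times\{x^\circ\}$, where $x^\circ=(\frac12,0,0,3)$.
\end{proposition}
\begin{proof}
Let $\delta_j=\frac1{32}(\frac25)^j$ and $\eps=10^{-6}$. Since $(\frac25)^2>\frac18$, checking $j=1$ gives
\begin{equation}\label{eq:eps}
4\eps\,8^{1-j}\le\delta_{j+1}^2\qquad(j\ge1).
\end{equation}
We build a tree of closed cubes whose root, of generation $0$, is $[0,1]^3$. Cut each cube of generation $j-1$ into eight equal closed cubes $Q^+$, and move each facet of $Q^+$ inwards by $2\delta_j$ to get a child $Q$ of generation $j$. The side lengths $s_j$ satisfy $2^js_j=1-\frac18\sum_{i=1}^j(\frac45)^i\downarrow\frac12$. So the set $E$ of points lying in a cube of every generation is nowhere dense, and meets each cube of generation $j$ in volume $8^{-j-1}$.

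Assign $[0,1]$ to the root, and divide the interval $I_P$ of each cube $P$ into eight equal closed intervals, one for each child. Let $g_Q$ be the left endpoint of $I_Q$. For $y\in E$ let $g(y)$ be the limit of $g_Q$ along the cubes containing $y$. Then $g$ maps $E$ onto $[0,1]$ and sends volume on $E$ to $\frac18$ times Lebesgue measure.

For $Q$ of generation $j\ge1$ put
\[\gamma_Q(y)=\delta_j^2-\min\{\dist(y,Q)^2,\,2\delta_j^2\}.\]
This equals $\delta_j^2$ on $Q$ and $-\delta_j^2$ outside $\Int Q^+$. Let $b_Q$ be the sum of the $\gamma_R$ over all non-root cubes $R\supseteq Q$ of the tree. The function $|y|^2-\dist(y,R)^2$ is a supremum of affine functions, so $|y|^2+\gamma_R(y)$ is convex. Near any point at most one term of $b_Q$ is nonconstant, so $|y|^2+b_Q(y)$ is convex as well. Define
\[f(\theta,y)=\sup_Q\big(b_Q(y)-\eps|\theta-g_Q|\big),\qquad\Psi(\theta)=\int_{[0,1]^3}f(\theta,y)\,dy,\]
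\[K_\theta=\{(y,s)\in[0,1]^3\times\R:\ |y|^2+f(\theta,y)\le s\le4+\Psi(\theta)\}.\]
As $|f|<\frac12$, this is a body in $[0,1]^3\times[-1,5]$ of volume $4-\int_{[0,1]^3}|y|^2dy=3$.

\emph{Evaluating the supremum.} Let $\omega$ be a $1$-Lipschitz function and $T_R=b_R(y)+\eps\,\omega(g_R)$. By \eqref{eq:eps}, passing from a cube to a child $R$ of generation $i$ changes $T$ by $\gamma_R(y)$, up to an error of at most $\delta_i^2/2$. Every $y\in[0,1]^3\setminus E$ lies in some $Q^+\setminus Q$. Say $Q$ has generation $j$ and parent $P$. Then $\gamma_R(y)$ takes its maximum value for $R\supseteq P$ and its minimum value for all other $R\ne Q$. So $T$ decreases at every step in the tree away from $\{P,Q\}$, and
\begin{equation}\label{eq:tree}
T_R\le\max\{T_P,T_Q\}-\tfrac12\delta_{j+1}^2\qquad\text{for all }R\notin\{P,Q\}.
\end{equation}
In particular only $P$ and $Q$ matter for $f(\theta,y)$. For $y\in E$, $T$ increases along the cubes containing $y$ and decreases away from them, so
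\begin{equation}\label{eq:onE}
f(\theta,y)=\sum_{j\ge1}\delta_j^2-\eps|\theta-g(y)|\qquad(y\in E).
\end{equation}
If $K_{\theta'}$ is a translate of $K_\theta$, the translation is vertical and $f(\theta,\cdot)-f(\theta',\cdot)$ is constant. Using \eqref{eq:onE} at points with $g=0$ and $g=1$ gives $\theta=\theta'$.

\emph{The function $\Psi$ is concave.} By \eqref{eq:onE}, the integral of $f$ over $E$ has second derivative $-\eps/4$ on $(0,1)$. Let $\Psi_Q$ be the integral over $Q^+\setminus Q$, and let $v$ be the volume of this set. The slope of $\Psi_Q$ is $\eps v$ for $\theta<g_P$, is $-\eps v$ for $\theta>g_Q$, and always lies between these values. So it cannot jump upwards at $g_P$ or $g_Q$. On $(g_P,g_Q)$, $\Psi_Q$ is an affine function plus $\Phi(\eps(g_P+g_Q-2\theta))$, where
\[\Phi(t)=\int_{Q^+\setminus Q}\max\{\gamma_Q(y)-t,0\}\,dy\]
and only $|t|\le\delta_j^2/2$ occurs. Put $r=(\delta_j^2-t)^{1/2}$. Then $\Phi''(t)$ is the surface area of the $r$-neighbourhood of $Q$, divided by $2r$. That neighbourhood is a convex subset of $Q^+$, so
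\[\Phi''(t)\le\frac{6\cdot4^{-j}}{\sqrt2\,\delta_j}\le160\,(5/8)^j.\]
Hence $\Psi_Q''\le640\,\eps^2(5/8)^j\,\mathbf 1_{I_P}$ as distributions. The intervals $I_P$ of one generation tile $[0,1]$, and each $P$ has eight children. Summing the uniformly convergent series $\sum_Q\Psi_Q$ gives, on $(0,1)$,
\[\Psi''\le-\frac\eps4+5120\,\eps^2\sum_{j\ge1}(5/8)^j\le-\frac\eps4+9000\,\eps^2<0.\]

\emph{The four pieces.} Let $\sigma$ range over the four ways of giving each cube a sign $\sigma_R=\pm1$ that depends only on the parity of its generation. Put
\[f_\sigma(\theta,y)=\sup_R\big(b_R(y)-\eps\sigma_R(\theta-g_R)\big)\ \ge\ f(\theta,y).\]
Then $|y|^2+f_\sigma$ is jointly convex in $(\theta,y)$, and $|f_\sigma|<\frac12$. We claim that $f=\min_\sigma f_\sigma$. All these functions are Lipschitz, so we may assume $y\notin E$. Take $P,Q$ as above, and choose $\sigma$ with $\sigma_R(\theta-g_R)=|\theta-g_R|$ for $R=P,Q$. If $\sigma_P=\sigma_Q$, then \eqref{eq:tree} with $\omega(t)=-\sigma_P(\theta-t)$ gives $f_\sigma(\theta,y)=f(\theta,y)$. Otherwise $\theta\in[g_P,g_Q]$. Then \eqref{eq:tree} with $\omega(t)=|\theta-t|$, together with \eqref{eq:eps}, bounds every term $R\notin\{P,Q\}$ of $f_\sigma$ by
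\[\max\{b_P,b_Q\}+\eps8^{1-j}-\tfrac12\delta_{j+1}^2\le\max\{b_P,b_Q\}-\eps8^{1-j}\le f(\theta,y).\]
This proves the claim. The graphs of the four pieces are the compact convex sets
\[\{(\theta,y,s)\in[0,1]\times[0,1]^3\times\R:\ |y|^2+f_\sigma(\theta,y)\le s\le4+\Psi(\theta)\}.\qedhere\]
\end{proof}

To get a formulation we sample $\theta$ along an irrational strip, as in \cite[Example 3]{Reg}, and select pieces with rotated cone constraints, as in \cite[Proposition 4.2]{MOR}. One more integer variable makes the formulation rational, at the cost of adding some boxes.

\begin{theorem}\label{thm:counter}
For every $n\ge4$ there is a set in $\R^n$ with a rational MICP formulation that is a union of bodies of equal volume and bounded diameter, at mutual distances at least $1$, with infinitely many shapes. Each body is a union of at most eight $z$-projected sets.
\end{theorem}
\begin{proof}
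It suffices to treat $n=4$ and take the product with $[0,1]^{n-4}$. Cut the box $[0,1]^3\times[-1,5]$ along $x_1=\frac12$ into two closed boxes of volume $3$. This cuts the four graphs of Proposition~\ref{prop:family} into compact convex sets $\Gamma_l\subseteq[0,1]\times D_l$, $1\le l\le8$, where $D_l$ is one of the two boxes. Each $\Gamma_l$ contains $[0,1]\times\{x^\circ\}$.

We use integer variables $z\in\Z^3$, $\lambda\in\Z^8$ and continuous variables $x'\in\R^4$, $u\in\R$, $v\ge0$. Writing $\theta=\sqrt2z_1-z_2$, impose for all $l$ the closed convex constraints
\begin{subequations}
\begin{gather}
\lambda\ge0,\qquad\textstyle\sum_i\lambda_i=1,\qquad z_3\ge0,\qquad-z_3\le\theta\le1+z_3,\label{eq:index}\\
\dist(x',D_l)\le1-\lambda_l,\qquad\dist((\theta,x'),\Gamma_l)\le10(z_3+1-\lambda_l),\label{eq:dist}\\
(u-lz_3)^2\le(1-\lambda_l)v,\qquad x=x'+10(z_1,z_2,z_3,u).\label{eq:place}
\end{gather}
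\end{subequations}
Under \eqref{eq:index}, every $x'$ in the big box satisfies
\[\dist((\theta,x'),\Gamma_l)\le z_3+|x'-x^\circ|\le z_3+5\qquad\text{for all }l.\]
Let $z,\lambda$ be integer with $\lambda_l=1$. Then \eqref{eq:dist} says that $(\theta,x')\in\Gamma_l$ if $z_3=0$, and that $x'\in D_l$ if $z_3\ge1$. The inequalities in \eqref{eq:place} hold for some $v$ exactly when $u=lz_3$. So the represented set is the union of the bodies
\[K_\theta+10(z_1,z_2,0,0)\quad(z_3=0)\qquad\text{and}\qquad D_l+10(z_1,z_2,z_3,lz_3)\quad(z_3\ge1).\]
They have volume $3$ and lie in translates of the big box by distinct points of $10\Z^4$. For $z_3=0$, $\theta$ takes infinitely many values in $[0,1]$, so there are infinitely many shapes.

Every real solution of \eqref{eq:index} extends to a solution of all the constraints, with $x'=x^\circ$ and $v$ large. So the index set is the polyhedron \eqref{eq:index}. Its recession cone contains the independent integer directions $z=(0,0,1),(1,0,2),(0,1,2)$, with $\lambda=0$. If the linear part of a rational affine map kills all three, the image of the index set is bounded. Otherwise the image has a nonzero rational, hence a nonzero integer, recession direction.
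\end{proof}

\subsection{Up to dimension three, equal volume implies finitely many shapes}

Let $K_\theta=\bigcup_lP_l(\theta)$ be a piecewise concave family on an open interval $J$. Put
\[\varphi_l(\theta,x)=\tfrac12\dist(x,P_l(\theta))^2,\qquad\varphi(\theta,x)=\tfrac12\dist(x,K_\theta)^2=\min_l\varphi_l(\theta,x).\]
Each $\varphi_l$ is jointly convex, so $\varphi=\sum_l\varphi_l-\max_l\sum_{i\ne l}\varphi_i$ is a difference of convex functions. Call $\theta$ \emph{critical} if $\varphi(\cdot,x)$ fails to be differentiable at $\theta$ for some $x$.

The next two statements are local in $\theta$, so in their proofs we replace $J$ by a relatively compact open subinterval. The support functions of the $P_l(\theta)$ are concave in $\theta$. Hence the $P_l(\theta)$ and $K_\theta$ are then uniformly bounded and Lipschitz in $\theta$. Also, $\varphi_l\le C(1+|x|^2)$ on a slightly larger interval. By convexity, a bound of the same form holds for $|\partial_\theta\varphi|$ and for the total variation of the measure $\nu_x=\partial_\theta^2\varphi(\cdot,x)$.

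\begin{lemma}\label{lem:null}
The critical $\theta$ form a null set in each of the following cases: \textup{(i)} $n\le3$; \textup{(ii)} the $K_\theta$ lie in finitely many affine equivalence classes; \textup{(iii)} every $K_\theta$ is a polytope.
\end{lemma}
\begin{proof}
(i) Let $\alpha>\alpha'$ be the two one-sided derivatives of $\varphi(\cdot,x)$ at a critical $\theta$. They are subgradients of $\varphi_l(\cdot,x)$ and $\varphi_{l'}(\cdot,x)$ for some $l,l'$, possibly equal, that attain the minimum. Let $y$ be the point of $K_\theta$ nearest to $x$, and let $w=x-y$. By its uniqueness, $y\in P_l(\theta)\cap P_{l'}(\theta)$. For $\bar y\in P_l(\bar\theta)$ and $s\in[0,1]$ we have
\[\tfrac12|w|^2+\alpha s(\bar\theta-\theta)\le\varphi_l(\theta+s(\bar\theta-\theta),x)\le\tfrac12|w-s(\bar y-y)|^2.\]
Letting $s\downarrow0$ gives
\begin{equation}\label{eq:normal}
\alpha(\bar\theta-\theta)+w\cdot(\bar y-y)\le0\qquad\text{whenever }\bar y\in P_l(\bar\theta),
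\end{equation}
and the same holds for $\alpha',l'$. Here $w\ne0$, since otherwise $\alpha=\alpha'=0$. Rescale $(\alpha,\alpha',w)$ by a positive factor so that $\xi=y+w$ lies on the boundary of a fixed cube containing all $K_\theta$ in its interior. Then choose rationals with $\alpha>r>r'>\alpha'$.

Make these choices once for each critical $\theta$, and sort the critical $\theta$ into countably many groups according to $l,l',r,r'$ and a facet containing $\xi$. Let $\theta_1<\theta_2$ be in one group. Adding \eqref{eq:normal} for $l$ at $\theta_1$ and for $l'$ at $\theta_2$ yields
\[(r-r')(\theta_2-\theta_1)\le(w_2-w_1)\cdot(y_2-y_1)\le\tfrac14|\xi_2-\xi_1|^2.\]
A facet has dimension at most two. So the group has the form $g(E)$, where $E\subseteq\R^2$ is bounded and $|g(\xi)-g(\xi')|\le C|\xi-\xi'|^2$ on $E$.

That $g(E)$ is null is a borderline case of Sard's theorem (compare \cite{Bates}), and we recall the argument. We may extend $g$ to $\cl E$ and so assume $E$ compact. Covering by squares shows that $g$ maps null sets to null sets. Fix $k\ge1$ and a density point $\xi$ of $E$. If $\xi'\in E$ is close enough to $\xi$, then each of the points dividing $[\xi,\xi']$ into $k$ equal parts is within $|\xi-\xi'|/k$ of $E$. This gives $|g(\xi)-g(\xi')|\le9C|\xi-\xi'|^2/k$. By Vitali's theorem, almost all of $E$ is covered by disjoint discs of radii $r_i\le1$, centred in $E$, on which $g$ varies by at most $18Cr_i^2/k$. As $\sum r_i^2$ is bounded independently of $k$, the set $g(E)$ is null.

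(ii), (iii) Suppose that on a set $E\subseteq J$ there are affine maps $\Lambda_\theta$, Lipschitz in $\theta$, that send a fixed compact set $T$ bijectively onto $K_\theta$. By Danskin's theorem, $\Lambda\mapsto\min_{t\in T}\frac12|x-\Lambda t|^2$ is differentiable at $\Lambda_\theta$ for every $x$, because the minimizer is unique. Extend $\Lambda_\theta$ to a Lipschitz function on $\R$. Outside a null set, each $\theta\in E$ is a differentiability point of this function and a two-sided accumulation point of $E$. At such a point both one-sided derivatives of $\varphi(\cdot,x)$ can be computed along $E$, and they agree. So it suffices to cover $J$ by countably many such sets $E$.

In case (iii), consider the set of $\theta$ for which $K_\theta$ has exactly $k$ vertices. Locally in this set, the vertices can be labelled so that $v_i(\theta)$ maximizes all linear forms in a fixed open set. Then $v_i$ is Lipschitz, because the support function is. Split further according to the abstract complex of a triangulation of $K_\theta$ without new vertices. Take for $T$ the corresponding union of faces of the standard simplex in $\R^k$, and $\Lambda_\theta t=\sum_it_iv_i(\theta)$.

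In case (ii), affine classes are closed in the space of bodies and $J$ is connected, so all $K_\theta$ are affine images of one body $T$. Let $\mathfrak h$ be the Lie algebra of the compact group of affine symmetries of $T$, and let $\mathfrak m$ be a complement of $\mathfrak h$ in the Lie algebra of the affine group. Every affine image of $T$ close to $T$ is $\exp(X)T$ for a small $X\in\mathfrak m$. Moreover $d_H(\exp(X)T,T)\ge c|X|$ for small $X\in\mathfrak m$, with $c>0$. Otherwise there are $X_i\to0$ in $\mathfrak m$ with $d_H(\exp(X_i)T,T)=o(|X_i|)$ and $X_i/|X_i|\to X$. Applying $\exp(X_i)$ exactly $\lfloor s/|X_i|\rfloor$ times gives $\exp(sX)T=T$ for all $s>0$, so $X\in\mathfrak h$, a contradiction. The affine maps taking $T$ onto some $K_\theta$ are uniformly bounded, as are their inverses. Hence, if $\Lambda T=K_\theta$ and $\theta'$ is close to $\theta$, then $\Lambda'T=K_{\theta'}$ for some $\Lambda'$ with $|\Lambda'-\Lambda|\le C|\theta'-\theta|$. Stepping along finer and finer partitions and using the Arzel\`a--Ascoli theorem gives a Lipschitz choice $\Lambda_\theta$ on $E=J$.
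\end{proof}

The following proposition takes the place of the Brunn--Minkowski equality case. Its proof adapts the second-variation proof of Pr\'ekopa's theorem \cite{BL} and the $L^2$ method as used in \cite{CFM}. We retain the Hessian term in Bochner's formula, as is done in refinements of the Brascamp--Lieb inequality (see e.g.\ \cite{Harge}). We also use the Poincar\'e inequality of \cite{Bobkov}: a log-concave probability measure $\mu$ with barycentre $c$ satisfies $\Var_\mu h\le C_\mu\int|\nabla h|^2d\mu$ for all smooth $h$, where $C_\mu$ is at most an absolute constant times $\int|x-c|^2d\mu$.

\begin{proposition}\label{prop:rigid}
If $\Vol(K_\theta)=V$ for all $\theta$ and the critical $\theta$ form a null set, then all $K_\theta$ have the same shape.
\end{proposition}
\begin{proof}
\emph{Step 1: the Hessian of $\varphi$.} By Alexandrov's theorem \cite[Section 6.4]{EG}, $\varphi$ and the $\varphi_l$ have second-order expansions almost everywhere, given by the densities of the absolutely continuous parts of their distributional Hessians. The expansions of $\varphi$ and $\varphi_l$ agree at almost every point of $\{\varphi=\varphi_l\}$. So the pointwise Hessian of $\varphi$, with blocks $\varphi_{\theta\theta},\varphi_{\theta x},\varphi_{xx}$, is positive semidefinite almost everywhere.

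Only the $\theta\theta$ entry of the distributional Hessian can have a singular part. Indeed, $\nabla_x\varphi$ and $\nabla_x\varphi_l$ equal $x$ minus its projection to $K_\theta$ and $P_l(\theta)$, respectively. They are therefore jointly continuous, and $1$-Lipschitz in $x$. The singular part of the Hessian of $\varphi_l$ is positive semidefinite with zero $xx$ block, so its mixed entries vanish. Thus $\nabla_x\varphi_l\in W^{1,1}_{\rm loc}$. At each point $\nabla_x\varphi$ equals one of the $\nabla_x\varphi_l$. A continuous selection $h$ from finitely many absolutely continuous real functions $h_l$ satisfies $|h(b)-h(a)|\le\sum_l\int_a^b|h_l'|$, because the sets $h_l([a,b])$ cover $h([a,b])$. Applying this on lines parallel to the $\theta$-axis shows that $\partial_\theta\nabla_x\varphi\in L^1_{\rm loc}$. In particular, for almost every $\theta$, the function $\partial_\theta\varphi(\theta,\cdot)$ has weak gradient $\varphi_{\theta x}$.

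Next, the negative part $\nu_x^-$ is concentrated on the critical set. To see this, let $\varphi(\cdot,x)$ be differentiable at $\theta$. Its tangent line supports each convex function $\varphi_l(\cdot,x)$ that attains the minimum at $\theta$. So for small $t>0$
\[0\le\varphi(\theta+t,x)+\varphi(\theta-t,x)-2\varphi(\theta,x)=\int_0^t\nu_x((\theta-s,\theta+s))\,ds.\]
On the other hand, by differentiation of measures, for $\nu_x^-$-almost every $\theta$ the integrand is negative for all small $s$. We conclude that outside one Borel null set of $\theta$, \emph{independent of $x$}, we have $\nu_x\ge0$. Outside that set, therefore,
\begin{equation}\label{eq:nu}
\nu_x\ge\varphi_{\theta\theta}(\theta,x)\,d\theta\qquad\text{for almost every }x.
\end{equation}

\emph{Step 2: the second variation.} For $\beta\ge1$ let $Z(\theta)=\int e^{-\beta\varphi}dx$, and let $\mu=\mu_{\beta,\theta}$ be the log-concave probability measure $e^{-\beta\varphi}dx/Z$. By the bounds stated before Lemma~\ref{lem:null}, $Z'$ has bounded variation, with distributional derivative $\int e^{-\beta\varphi}\big(\beta^2(\partial_\theta\varphi)^2d\theta-\beta\nu_x\big)dx$. Let $\kappa_\beta=-(\log Z)''$, the second derivative being taken pointwise almost everywhere. Put $u=\beta\partial_\theta\varphi-\int\beta\partial_\theta\varphi\,d\mu$. Then \eqref{eq:nu} gives
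\begin{equation}\label{eq:second}
\kappa_\beta(\theta)\ge\int\beta\varphi_{\theta\theta}\,d\mu-\int u^2d\mu\qquad\text{for almost every }\theta.
\end{equation}
By Steiner's formula, $Z=V+\sum_{k=1}^n\beta^{-k/2}a_k(\theta)$, with $a_k\ge0$ independent of $\beta$. Solving for the $a_k$ from $n$ values of $\beta$ shows that each $a_k'$ has bounded variation. Since $V$ is constant,
\begin{equation}\label{eq:small}
\int_J|\kappa_\beta|\,d\theta=O(\beta^{-1/2})\qquad(\beta\to\infty).
\end{equation}

\emph{Step 3: the motion is nearly a translation.} Fix $\beta$ and a $\theta$ outside the null sets above. All gradients are now in $x$. For $\psi\in C_c^\infty(\R^n)$ put $\mathcal L\psi=\Delta\psi-\beta\nabla\varphi\cdot\nabla\psi$. Since $\nabla\varphi$ is Lipschitz, integration by parts gives
\[\int u\,\mathcal L\psi\,d\mu=-\int\beta\varphi_{\theta x}\cdot\nabla\psi\,d\mu,\qquad\int(\mathcal L\psi)^2d\mu=\int\big(\|\nabla^2\psi\|^2+\beta\varphi_{xx}\nabla\psi\cdot\nabla\psi\big)d\mu,\]
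with the Hilbert--Schmidt norm. By Step 1, $\varphi_{\theta\theta}+2\varphi_{\theta x}\cdot\nabla\psi+\varphi_{xx}\nabla\psi\cdot\nabla\psi\ge0$. Integrating this and using \eqref{eq:second}, we obtain
\begin{equation}\label{eq:bochner}
\int\|\nabla^2\psi\|^2d\mu\le\kappa_\beta+\int(u-\mathcal L\psi)^2d\mu.
\end{equation}

The functions $\mathcal L\psi$ are dense among those of mean zero in $L^2(\mu)$, by the following standard argument. If $h\in L^2(\mu)$ is orthogonal to all of them, then $v=he^{-\beta\varphi}$ solves $\Delta v=-\operatorname{div}(\beta v\nabla\varphi)$. So $v$ and $h$ lie in $H^1_{\rm loc}$. Testing against $\eta^2h$ for a cutoff $\eta$ gives $\int\eta^2|\nabla h|^2d\mu\le4\int h^2|\nabla\eta|^2d\mu$. Letting $\eta\uparrow1$ with $\|\nabla\eta\|_\infty\to0$ shows that $h$ is constant. We may thus choose $\psi_i$ with $\mathcal L\psi_i\to u$ in $L^2(\mu)$.

Let $c(\theta)$ be the barycentre of $\mu$. For a smooth $1$-Lipschitz function $\chi$, put $m_\beta(\theta)=\int\chi(x-c)\,d\mu$, which is Lipschitz in $\theta$. Let
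\[h(x)=\chi(x-c)-x\cdot\int\nabla\chi(y-c)\,d\mu(y),\]
so that $\int\nabla h\,d\mu=0$ and $\int|\nabla h|^2d\mu\le1$. Since $\partial_\theta\mu=-u\mu$ and $c'=-\int xu\,d\mu$,
\[m_\beta'=-\int hu\,d\mu=\lim_i\int\nabla h\cdot\Big(\nabla\psi_i-\int\nabla\psi_i\,d\mu\Big)d\mu.\]
The Cauchy--Schwarz and Poincar\'e inequalities and \eqref{eq:bochner} give $|m_\beta'|\le(C_\mu\kappa_\beta)^{1/2}$. The constants $C_\mu$ are bounded uniformly in $\beta\ge1$ and $\theta\in J$. By \eqref{eq:small}, the total variation of $m_\beta$ on $J$ tends to $0$ as $\beta\to\infty$. But $m_\beta(\theta)$ tends to the average of $\chi$ over the translate of $K_\theta$ with barycentre $0$. This average is therefore independent of $\theta$ for every $\chi$, and so is the translate itself.
\end{proof}

We can now prove the extension of \cite[Theorem 3.1]{ZLV}. The dimension bound in (i) is best possible by Theorem~\ref{thm:counter}. Part (ii) shows, in addition, that the bodies in that theorem have infinitely many affine types.

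\begin{theorem}\label{thm:main}
Let $\K$ be an MICP-generated family of bodies of equal volume in $\R^n$; for example, a pairwise disjoint family of bodies of equal volume whose union is MICP-R. Assume that
\begin{enumerate}
\item[\textup{(i)}] $n\le3$, or
\item[\textup{(ii)}] the members of $\K$ lie in finitely many affine equivalence classes, or
\item[\textup{(iii)}] the members of $\K$ are polytopes of finitely many combinatorial types.
\end{enumerate}
Then, for every $\rho$, the members of diameter less than $\rho$ are translates of finitely many of them. Thus $\K$ has finitely many shapes if and only if its diameters are bounded. They are bounded whenever, for some $k$, each member is a union of at most $k$ sets $A_z$ with $z\in\Z^d$.
\end{theorem}
\begin{proof}
Let $V$ be the common volume. If the first assertion fails, Proposition~\ref{prop:reduce} gives a piecewise concave family $(K_\theta)$ of volume $V$ with more than one shape. Each $K_\theta$ is a limit of translates of members of $\K$. In case (ii) it therefore lies in one of the given affine classes. In case (iii) it is a polytope, since the numbers of vertices are bounded. In all three cases the critical $\theta$ form a null set by Lemma~\ref{lem:null}, which contradicts Proposition~\ref{prop:rigid}.

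For the last assertion we use the parity argument of \cite{ZLV}. In each class of $\Z^d$ modulo $2$ that indexes a set with nonempty interior, fix one such index $w$. For any $z$ in that class, $\frac12A_z+\frac12A_w\subseteq A_{(z+w)/2}$ lies in a member of $\K$, and so has volume at most $V$. Since $A_w$ contains a ball, this bounds the diameter of $A_z$. Hence all $A_z$, $z\in\Z^d$, with nonempty interior have diameter at most some $D$. Each member of $\K$ is connected and is the union of the closures of at most $k$ of them, so its diameter is at most $kD$.
\end{proof}

\end{document}
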